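\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers,compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lm}{\mathcal{L}_{\max}}
\newcommand{\VaR}{\mathrm{VaR}_{\alpha}}
\newcommand{\CVaR}{\mathrm{CVaR}_{\alpha}}

\title{A Shorter Proof and a Sharper Form of the\\ Tail Task Risk Generalization Bound in Meta Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail task risk minimization trains a meta learner on the tasks to which it adapts worst.
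Its main statistical guarantee is the generalization bound of \citet{lv2024}, proved by importance weighting, a two-part error decomposition and Bernstein's inequality.
This work gives a shorter proof that quotes no concentration inequality.
The generalization gap is already an average of independent variables, and their first two moments can be read off from the definitions.
One elementary inequality for the exponential then yields the bound, with no term larger than before.
A further paragraph covers the estimated quantile that the algorithm uses, which the earlier proof replaces by the exact one.
\end{abstract}

\section{Introduction}

A meta learner can adapt well on average and still fail on a sizeable minority of tasks.
To control such failures, \citet{wang2023} minimize the conditional value-at-risk ($\CVaR$) \citep{rockafellar2000} of the adaptation loss.
Each iteration has two stages: (i) estimate the $\alpha$-quantile of the losses in a task batch; (ii) update the model on the tasks at or above it.

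\citet{lv2024} supply a theory for this strategy.
We take their generalization bound \citep[Theorem 4.3]{lv2024} as the main theorem, since their algorithmic proposal is motivated by it.
The bound compares the population tail risk with the screened loss of a finite batch.

\textbf{Existing limitations.}
The only proof of this bound that we know of is the original one \citep[Appendix C.8]{lv2024}.
(i) It passes through an importance-weighted estimator that does not occur in the statement, and so has two errors to bound.
(ii) It imports Bernstein's inequality, which requires computing the variance of that estimator and inverting a tail bound.
(iii) It screens tasks at the exact quantile, although the screening indicator is defined through an estimated quantile.

\textbf{Primary contributions.}
\begin{enumerate}[leftmargin=*]
\item We prove the bound from first principles, with no auxiliary estimator and no decomposition, and obtain better constants (Theorem \ref{thm:main}).
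The complete proof is Appendices \ref{app:prop} and \ref{app:main}.
\item We show that the bound also holds for the Monte Carlo quantile, at the same confidence level (Theorem \ref{thm:est}).
Both readings of the original statement are therefore covered.
\end{enumerate}
We also record short proofs of the convergence rate and the performance gap in \citep[Theorems 4.1 and 4.2]{lv2024}.
The kernel density estimate in \citep[Theorem 4.4]{lv2024} is neither used nor revisited.

\section{Literature Review}

\subsection{Robust Meta Learning}
\citet{collins2020} optimize for the single worst task.
\citet{wang2023} replace it by a tail of prescribed probability, and \citet{lv2024} analyze the resulting method as a Stackelberg game.
\citet{qu2025} study how to sample difficult tasks efficiently.
The present work keeps the setting of \citep{lv2024} and changes only the analysis.

\subsection{Concentration \& Generalization}
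\citet{brown2007} proves deviation bounds for the empirical $\CVaR$.
\citet{kwang2023} treat bounded losses without a continuity assumption, and \citet{mulumudi2026} treat heavy tails.
\citet{mhammedi2020} reduce $\CVaR$ estimation to mean estimation through the same weighted loss that appears in \citep{lv2024}.
These works concern the normalized empirical $\CVaR$, whereas the estimator in \citep{lv2024} is unnormalized.

Our tools are classical.
Proposition \ref{prop:exp} is Bernstein's exponential moment bound with an uncentered second moment \citep[Chapter 2]{boucheron2013}; see also \citet{maurer2003} for uncentered moments in lower tails.
The scalar inequality behind it is the familiar Pad\'e bound for $e^x$, and our choice of exponent agrees with that of \citet[Appendix A.1]{foster2023}.
We check the scalar inequality by a second derivative rather than by the usual power series.
For estimated quantiles, we regard the tail samples as draws from the tail law, as in \citep{brown2007}, and use the two-step case of the argument for Doob's maximal inequality \citep{doob1953}.
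Our contribution is the choice of the variables to which these tools are applied.

\section{Preliminaries}

\textbf{General notations.}
A task $\tau\sim p(\tau)$ is understood to include its support and query data.
Let $\ell_\theta(\tau)\ge0$ be its loss after adaptation from the parameter $\theta$.
For $\alpha\in[0,1)$, put
\[
\VaR(\theta)=\inf\{l\ge0:\Prob(\ell_\theta\le l)\ge\alpha\},\qquad
\delta_\theta=1[\ell_\theta\ge\VaR(\theta)],\qquad
\CVaR(\theta)=\E[\ell_\theta\mid\delta_\theta=1].
\]
At the parameter $\theta_*$ under study, we write $\ell$, $\delta$ and $\xi_*$ for the loss, the indicator and the quantile.
The tail mean and the tail variance are
\[
R=\E[\ell\mid\delta=1],\qquad V=\E[(\ell-R)^2\mid\delta=1].
\]

\begin{assumption}\label{ass:1}
\textit{For each parameter $\theta$ considered, the law of $\ell_\theta$ has no atoms, and $0\le\ell_\theta\le\Lm$.}
\end{assumption}

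This follows from \citep[Assumption 1]{lv2024}, where the distribution function is Lipschitz and the tail losses, hence all losses, are at most $\Lm$.
It gives $\E\delta_\theta=1-\alpha$ and $V>0$.

\subsection{The Target Bound}

Let $\tau_1,\dots,\tau_\B$ be independent draws from $p(\tau)$.
As the proof in \citep{lv2024} also requires, $\theta_*$ is fixed independently of this batch.
Write $\ell_i=\ell(\tau_i)$ and $\delta_i=\delta(\tau_i)$, and let a bar denote an average over the batch.
For $\epsilon\in(0,1)$, set
\[
\widehat R=\frac1\B\sum_{i=1}^{\B}\delta_i\ell_i,\qquad
u=\frac{\ln(1/\epsilon)}{\B},\qquad
s^2=\frac{\alpha}{1-\alpha}\Lm^2+V .
\]
In this notation, \citep[Theorem 4.3]{lv2024} asserts that, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:target}
R\le\widehat R+\frac{\alpha\Lm}{1-\alpha}+\sqrt{2s^2u}+\frac{2\Lm u}{3(1-\alpha)}.
\end{equation}

\subsection{Exact \& Estimated Screening}

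For a threshold $\xi$, define the screened loss and the discarded fraction by
\[
\widehat R_\xi=\frac1\B\sum_{i=1}^{\B}\ell_i\,1[\ell_i\ge\xi],\qquad
\widehat\alpha_\xi=\frac1\B\sum_{i=1}^{\B}1[\ell_i<\xi].
\]
The proof in \citep{lv2024} treats $\widehat R=\widehat R_{\xi_*}$.
The algorithm \citep[Eq.~(6)]{lv2024} uses the empirical $\alpha$-quantile $\hat\xi$ of the batch instead.
By the definition of a quantile, $\widehat\alpha_{\hat\xi}\le\alpha$.

\section{Theoretical Investigations}

This section states the results and explains the ideas.
All proofs are in Appendix \ref{app:proofs}.

\subsection{Generalization Bound without Reweighting}

At $\alpha=0$, Eq.~\eqref{eq:target} is a Bernstein inequality for a sample mean.
Every proof must therefore establish or quote an inequality of that kind.
We prove the following one in a few lines.

\begin{proposition}[Exponential Moment]\label{prop:exp}
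Let $Z_1,\dots,Z_\B$ be independent copies of $Z$, where $Z\le c$ and $\E Z^2\le v$ for constants $c\ge0$ and $v>0$.
Put $t=\E Z+\sqrt{2vu}+cu/3$.
Then $\E\, e^{\B(\bar Z-t)/b}\le\epsilon$ for some constant $b>0$.
In particular, $\Prob(\bar Z>t)\le\epsilon$.
\end{proposition}

The length of the remaining argument depends on one decision:
\textbf{\textit{Which variable should be averaged?}}

Since Proposition \ref{prop:exp} needs no centering, nothing is gained by making $\widehat R$ unbiased.
We average $Z=R-\delta\ell$, so that $\bar Z$ is the generalization gap itself.
This variable is the constant $R$ off the tail, and is centered on the tail.
Its moments are thus immediate.

\begin{theorem}[Generalization Bound]\label{thm:main}
Under Assumption \ref{ass:1}, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
R\le\widehat R+\alpha R+\sqrt{2\big(\alpha R^2+(1-\alpha)V\big)u}+\frac{Ru}{3}.
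\end{equation}
In particular, Eq.~\eqref{eq:target} holds for all $\alpha\in[0,1)$, $\B\ge1$ and $\epsilon\in(0,1)$.
\end{theorem}

\begin{remark}
The term $\alpha R$ cannot be reduced, because $R-\widehat R\to\alpha R$ almost surely as $\B\to\infty$.
Moving it to the left of Eq.~\eqref{eq:main} gives $R\le\widehat R/(1-\alpha)+\mathcal O(\B^{-1/2})$ for fixed $\alpha$, $\epsilon$ and $\Lm$.
\end{remark}

\subsection{Generalization Bound with Estimated Quantiles}

An estimated threshold makes the screened losses dependent, which raises a second question:
\textbf{\textit{Does the bound survive when the batch chooses the threshold?}}

It does, because threshold sets are nested.
The retained tasks either include all tail tasks of the batch or consist of tail tasks only.
One exponential moment controls both cases.

\begin{theorem}[Generalization Bound for All Thresholds]\label{thm:est}
Under Assumption \ref{ass:1}, with probability at least $1-\epsilon$, simultaneously for all $\xi\in\mathbb R$,
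\begin{equation}\label{eq:est}
R\le\widehat R_\xi+\max\{\alpha,\widehat\alpha_\xi\}\,\Lm+\sqrt{2s^2u}+\frac{Ru}{3}.
\end{equation}
In particular, Eq.~\eqref{eq:target} holds with $\widehat R_{\hat\xi}$ in place of $\widehat R$.
\end{theorem}

Any other quantile estimator, such as a kernel estimator, enters the error terms of Eq.~\eqref{eq:est} only through the observed fraction of tasks that it discards.

\subsection{Convergence Rate \& Performance Gap}

The two optimization results of \citep{lv2024} are independent of the above.
Let $\F(q,\theta)=\E_q[\ell_\theta]$, and let $h(\theta)$ be the task distribution chosen by the maximizing player at $\theta$.
The iteration analyzed there is $\theta_{k+1}=\theta_k-\lambda\nabla_\theta\F(q_k,\theta_k)$, with $q_k=h(\theta_k)$ and $\lambda>0$.
We keep the corresponding assumption.

\begin{assumption}\label{ass:2}
\textit{The map $h$ is $\beta_h$-Lipschitz, and for every $\theta$ the map $q\mapsto\nabla_\theta\F(q,\theta)$ is $\beta_q$-Lipschitz.}
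\end{assumption}

\begin{theorem}[Convergence Rate, after \citep{lv2024}]\label{thm:rate}
Under Assumption \ref{ass:2}, suppose that $(q_k,\theta_k)\to(q_*,\theta_*)$ and that the Hessian $H=\nabla^2_{\theta\theta}\F(q_*,\theta_*)$ exists.
Put $\rho=\|I-\lambda H\|_2+\lambda\beta_q\beta_h$.
Then
\[
\|\theta_{k+1}-\theta_*\|_2\le(\rho+o(1))\,\|\theta_k-\theta_*\|_2 .
\]
Thus, if $\rho<1$, the convergence is linear with asymptotic ratio at most $\rho$.
\end{theorem}

\begin{theorem}[Performance Gap, after \citep{lv2024}]\label{thm:gap}
Under Assumption \ref{ass:1}, suppose that $\ell_\theta(\tau)$ is $\beta_\tau$-Lipschitz in $\theta$, with one constant $\beta_\tau$ for all tasks.
Then, for every $\theta$,
\[
\CVaR(\theta)-\CVaR(\theta_*)\le\beta_\tau\|\theta-\theta_*\| .
\]
Moreover, the events $\mathcal T_1=\{\delta_\theta>\delta\}$ and $\mathcal T_2=\{\delta_\theta<\delta\}$ have equal probability.
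\end{theorem}

The additional term $\frac{\xi_*}{1-\alpha}(\Prob(\mathcal T_1)-\Prob(\mathcal T_2))$ in \citep[Theorem 4.2]{lv2024} is therefore zero.
What remains is the standard Lipschitz property of a coherent risk measure \citep{artzner1999}.

\section{Conclusion}

The tail task generalization bound follows from two moments of $R-\delta\ell$ and one scalar inequality.
This route is shorter than the importance-weighting route and identifies the exact bias.
A coupling extends the bound to thresholds chosen from the batch.
Like the original bound, these results concern a parameter fixed independently of the batch, and they make no claim of uniformity over parameters.

\begin{thebibliography}{99}

\bibitem[Lv et~al.(2024)]{lv2024}
Yiqin Lv, Qi Wang, Dong Liang, and Zheng Xie.
\newblock Theoretical investigations and practical enhancements on tail task risk minimization in meta learning.
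\newblock In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2410.22788.

\bibitem[Wang et~al.(2023a)]{wang2023}
Qi Wang, Yiqin Lv, Yanghe Feng, Zheng Xie, and Jincai Huang.
\newblock A simple yet effective strategy to robustify the meta learning paradigm.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.00708.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
R.~Tyrrell Rockafellar and Stanislav Uryasev.
\newblock Optimization of conditional value-at-risk.
\newblock \emph{Journal of Risk}, 2:21--42, 2000.

\bibitem[Collins et~al.(2020)]{collins2020}
Liam Collins, Aryan Mokhtari, and Sanjay Shakkottai.
\newblock Task-robust model-agnostic meta-learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Qu et~al.(2025)]{qu2025}
Yun Qu, Qi~Cheems Wang, Yixiu Mao, Yiqin Lv, and Xiangyang Ji.
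\newblock Fast and robust: Task sampling with posterior and diversity synergies for adaptive decision-makers in randomized environments.
\newblock arXiv:2504.19139, 2025.

\bibitem[Brown(2007)]{brown2007}
David~B. Brown.
\newblock Large deviations bounds for estimating conditional value-at-risk.
\newblock \emph{Operations Research Letters}, 35(6):722--730, 2007.

\bibitem[Wang et~al.(2023b)]{kwang2023}
Kaiwen Wang, Nathan Kallus, and Wen Sun.
\newblock Near-minimax-optimal risk-sensitive reinforcement learning with CVaR.
\newblock arXiv:2302.03201, 2023.

\bibitem[Mulumudi et~al.(2026)]{mulumudi2026}
Dinesh~Karthik Mulumudi, Piyushi Manupriya, Gholamali Aminian, and Anant Raj.
\newblock On the generalization and robustness in conditional value-at-risk.
\newblock arXiv:2602.18053, 2026.

\bibitem[Mhammedi et~al.(2020)]{mhammedi2020}
Zakaria Mhammedi, Benjamin Guedj, and Robert~C. Williamson.
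\newblock PAC-Bayesian bound for the conditional value at risk.
\newblock arXiv:2006.14763, 2020.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Maurer(2003)]{maurer2003}
Andreas Maurer.
\newblock A bound on the deviation probability for sums of non-negative random variables.
\newblock \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15, 2003.

\bibitem[Foster and Rakhlin(2023)]{foster2023}
Dylan~J. Foster and Alexander Rakhlin.
\newblock Foundations of reinforcement learning and interactive decision making.
\newblock arXiv:2312.16730.

\bibitem[Doob(1953)]{doob1953}
Joseph~L. Doob.
\newblock \emph{Stochastic Processes}.
\newblock Wiley, 1953.

\bibitem[Artzner et~al.(1999)]{artzner1999}
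Philippe Artzner, Freddy Delbaen, Jean-Marc Eber, and David Heath.
\newblock Coherent measures of risk.
\newblock \emph{Mathematical Finance}, 9(3):203--228, 1999.

\end{thebibliography}

\appendix

\section{Quick Guide to This Work}

Table \ref{tab:compare} compares the two proofs of Eq.~\eqref{eq:target} for the exact quantile, which is the case proved in \citep{lv2024}.
The weighted loss of \citep{lv2024,mhammedi2020} reappears only in the extension to estimated quantiles (Appendix \ref{app:est}).

\begin{table}[ht]
\centering
\caption{\textbf{Steps in the two proofs of the generalization bound.}}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{\citet{lv2024}} & \textbf{This work}\\
\midrule
Auxiliary estimator & importance-weighted risk & none\\
Errors to bound & two & one\\
Moments & variance under a change of measure & read off from $R$ and $V$\\
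Concentration & Bernstein's inequality, quoted & proved from $1+x\le e^x$\\
Confidence level & inversion of a tail bound & built into the exponent\\
\bottomrule
\end{tabular}
\end{table}

\section{Theorems \& Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:exp}}\label{app:prop}

\textit{\textbf{Proof.}}
The function $g(x)=(1-x/3)(e^x-1-x)$ has $g(0)=g'(0)=0$.
Also $g''(x)=\frac13\big(2+(1-x)e^x\big)\le1$, because $1-x\le e^{-x}$.
Hence $g(x)\le x^2/2$ for all real $x$.

Put $a=\sqrt{v/(2u)}$ and $b=a+c/3$, so that $t=\E Z+\frac{v}{2a}+bu$.
At $x=Z/b$ we have $1-x/3\ge a/b$, and so $e^x-1-x\le Z^2/(2ab)$.
Taking expectations,
\[
\E\, e^{Z/b}\le1+\frac{\E Z}{b}+\frac{v}{2ab}=1+\frac tb-u\le e^{t/b-u}.
\]
By independence, $\E\, e^{\B(\bar Z-t)/b}\le e^{-\B u}=\epsilon$.
The variable under this expectation exceeds $1$ when $\bar Z>t$, so $\Prob(\bar Z>t)\le\epsilon$.
\hfill$\blacksquare$

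\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textit{\textbf{Proof.}}
Let $Z=R-\delta\ell$, so that $Z\le R$ and $\bar Z=R-\widehat R$.
On the event $\delta=0$, which has probability $\alpha$, we have $Z=R$.
Given $\delta=1$, the variable $Z$ has mean $0$ and second moment $V$.
Hence
\[
\E Z=\alpha R,\qquad \E Z^2=\alpha R^2+(1-\alpha)V,
\]
and Proposition \ref{prop:exp} gives Eq.~\eqref{eq:main}.
Since $R\le\Lm$, each term of Eq.~\eqref{eq:main} is at most the corresponding term of Eq.~\eqref{eq:target}.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

\textit{\textbf{Proof.}}
Set $Y_i=\ell_i$ if $\delta_i=1$, and otherwise let $Y_i$ be a fresh draw from the law of $\ell$ given $\delta=1$.
Whatever the values of the $\delta_i$, the $Y_i$ are conditionally independent with this law.
So $Y=(Y_i)_i$ is independent of $(\delta_i)_i$.
The i.i.d.\ variables $W_i=R-\delta_iY_i/(1-\alpha)$ satisfy
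\[
W_i\le R,\qquad \E W_i=0,\qquad
\E W_i^2=V+\frac{\alpha}{1-\alpha}\E Y_i^2\le s^2,\qquad
\E[\bar W\mid Y]=R-\bar Y .
\]
Put $t=\sqrt{2s^2u}+Ru/3$.
By Proposition \ref{prop:exp}, there is $b>0$ such that $M=e^{\B(\bar W-t)/b}$ has mean at most $\epsilon$.
The event $A=\{R-\bar Y>t\}$ is determined by $Y$, and on it Jensen's inequality gives $\E[M\mid Y]\ge1$.
Therefore
\[
\Prob(A)+\Prob\big(A^c\cap\{\bar W>t\}\big)\le\E[M1_A]+\E[M1_{A^c}]\le\epsilon .
\]
So, with probability at least $1-\epsilon$, both $\bar Y\ge R-t$ and $\bar W\le t$.
On this event, take any $\xi$.
\begin{itemize}[leftmargin=*]
\item If $\xi\le\xi_*$, every tail task is retained.
Hence $\widehat R_\xi\ge\widehat R=(1-\alpha)(R-\bar W)\ge R-\alpha\Lm-t$.
\item If $\xi>\xi_*$, every retained task has $\ell_i=Y_i$.
Hence $\widehat R_\xi\ge\bar Y-\widehat\alpha_\xi\Lm\ge R-\widehat\alpha_\xi\Lm-t$.
\end{itemize}
This proves Eq.~\eqref{eq:est}, which involves only the original batch.
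The last assertion follows from $\widehat\alpha_{\hat\xi}\le\alpha$ and $R\le\Lm$.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:rate}}

\textit{\textbf{Proof.}}
We linearize as in \citep{lv2024}, but first replace $q_k$ by $q_*$, so that only one Hessian is needed.
Let $G=\nabla_\theta\F(q_*,\cdot)$.
Continuity of $h$ gives $q_*=h(\theta_*)$, and then Assumption \ref{ass:2} gives
\[
\theta_{k+1}=\theta_k-\lambda G(\theta_k)+r_k,\qquad
\|r_k\|_2\le\lambda\beta_q\beta_h\|\theta_k-\theta_*\|_2 .
\]
The map $G$ is differentiable at $\theta_*$, so letting $k\to\infty$ shows $G(\theta_*)=0$.
Thus $G(\theta_k)=H(\theta_k-\theta_*)+o(\|\theta_k-\theta_*\|_2)$.
Substitute this, subtract $\theta_*$ and take norms.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:gap}}

\textit{\textbf{Proof.}}
Both indicators have mean $1-\alpha$, so $\Prob(\mathcal T_1)-\Prob(\mathcal T_2)=\E[\delta_\theta-\delta]=0$.
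Taking expectations in the pointwise inequality $(\delta_\theta-\delta)(\ell-\xi_*)\le0$ therefore gives $\E[\delta_\theta\ell]\le\E[\delta\ell]$.
By Lipschitz continuity,
\[
\E[\delta_\theta\ell_\theta]\le\E[\delta\ell]+(1-\alpha)\beta_\tau\|\theta-\theta_*\| .
\]
Dividing by $1-\alpha$ gives the claim.
\hfill$\blacksquare$

\end{document}
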